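# How much less? A trichotomy for the number of pairs needed in pairwise loss estimation and learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of a loss over all pairs of $N$ observations can be approximated to within $N^{-1/2}$ from $O(N)$ sampled pairs. Degenerate statistics and fast learning rates involve accuracies as fine as $1/N$, for which Horvitz–Thompson estimators generally need a constant fraction of all pairs. We classify all nonconstant binary pairwise losses by the number of evaluations that the best strategy, possibly adaptive and nonlinear, needs to reach accuracy $1/N$. This number is $N$ up to logarithms when the loss contains no large identity pattern. It is at least of order $N^{3/2}$ otherwise, and it is of order $N^2$ exactly when the VC dimension is infinite. The exponents that occur are exactly $\{1\}\cup[3/2,2]$. For semialgebraic losses, in any dimension, only $1$ and $3/2$ occur. The classification also gives the minimax number of pair labels for learning under a low-noise condition.

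## 1 Introduction

How many terms of a pairwise average must be examined before the others stop mattering? Ranking, clustering and similarity learning all rest on statistics of the form

$$\widehat U_N=\frac1{\bar N}\sum_{i<j}\ell(Z_i,Z_j),\qquad \bar N=\binom N2. \tag{1}$$

Sampling $m$ pairs gives an error of order $m^{-1/2}$. A linear number of pairs therefore preserves the rate $N^{-1/2}$ [4, 8]. Davy, Clémençon and Laclau [10] recently showed how survey plans with auxiliary information reduce the variance further. They left open the derivation of sharper learning rates from variance reduction.

The rate $N^{-1/2}$ is not the main reason for using all pairs, since $N/2$ disjoint pairs already attain it. What distinguishes (1) is that its degenerate part fluctuates only at the scale $1/N$. This property underlies the fast rates of pairwise learning [9], and Monte Carlo sampling needs of order $N^2$ pairs to retain it.

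This paper determines when fewer pairs suffice. The answer depends on two combinatorial properties of the loss, and it contains a gap: no binary loss has an exponent strictly between $1$ and $3/2$.

**Contributions.** (i) (Sec. 3) We divide binary losses into three classes, with lower bounds valid for all adaptive strategies. The optimal error is at most $1/m$, up to logarithms, in the first class. It is of order $\sqrt N/m$ for every semialgebraic loss in the second, and of order $1/\sqrt m$ in the third. (ii) (Sec. 3) We determine the set of possible exponents, and the worst exponent for each growth rate of the shatter function. (iii) (Sec. 4) Under a low-noise condition of exponent $\alpha$, we show that excess risk $\varepsilon$ costs $\varepsilon^{-(2-\alpha)}$ (up to logarithms), $\varepsilon^{-(2-\alpha/2)}$ and $\varepsilon^{-2}$ pair labels in these three cases.

**Related work.** Incomplete $U$-statistics go back to Blom [4]. Their use in learning is analyzed in [8, 19, 10], always with a sampling error of order $m^{-1/2}$. It is noted in [8] that this error does not decrease in the degenerate case. Active acquisition of labels for individual observations is studied in [20]. Subquadratic approximations of kernel test statistics are known under assumptions on the kernel, the dimension or the tails [7, 11]. These works analyze particular procedures, whereas we optimize over all procedures for an arbitrary binary loss.

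Our estimators are difference estimators in the sense of survey theory [6], with a proxy learned from the evaluations themselves. For the first class, the proxy comes from a new sorting-like procedure. Its induction on the sizes of matchings, and the covering of columns by a few rows, are adapted from a structure theorem of Atminas [3]. The parameter involved is related to the star number of active learning [14]. Exact recovery from pair queries has been studied for bipartite orders, half graphs and matchings [13, 17], and for clusterings [18]. Lower bounds for recovery do not imply lower bounds for estimating (1).

For the second class, the proxies use known tools: sign-pattern counting [21, 12], one-inclusion prediction [15], and the grouping of rows by their traces on a sample [1]. Our main lower bound uses a telescoping recursion familiar from approximate counting [22]. Random constructions with prescribed shatter growth appear in [5].

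## 2 Background and preliminaries

### 2.1 Sampling strategies and the Horvitz–Thompson barrier

Let $\ell:\mathcal Z^2\to\{0,1\}$ be symmetric, nonconstant and known. The data $z_1,\dots,z_N\in\mathcal Z$, with repetitions allowed, are accessed only through evaluations of $M_{ij}=\ell(z_i,z_j)$. We permit $i=j$.

A *strategy with budget $m$* makes at most $m$ evaluations and returns a number $\widetilde U$. It may use randomness and choose each pair in the light of earlier answers. Define

$$\mathcal E_\ell(N,m)=\inf_{\text{strategies}}\ \sup_{z_1,\dots,z_N}\Big(\mathbb E(\widetilde U-\widehat U_N)^2\Big)^{1/2},$$

$$m_\ell(N)=\min\{m:\mathcal E_\ell(N,m)\le 1/N\},\qquad \gamma(\ell)=\limsup_{N\to\infty}\frac{\log m_\ell(N)}{\log N}.$$

We call $\gamma(\ell)$ the *pair exponent* of $\ell$.

For comparison, consider the setting of [10], with i.i.d. data $(W_i,Z_i)$ and auxiliary information $\mathbf W=(W_i)$. A Horvitz–Thompson estimator has the form $\sum_{i<j}w_{ij}M_{ij}$. Given $\mathbf W$, its weights are independent of the $Z_i$ and have mean $1/\bar N$, and on average at most $m$ of them are nonzero. Suppose that, given $\mathbf W$, the degenerate Hoeffding component of each $M_{ij}$ has variance at least $\zeta>0$. Orthogonality of the Hoeffding components and the Cauchy–Schwarz inequality give

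$$\mathbb E(\widetilde U-\widehat U_N)^2\ \ge\ \zeta\,\mathbb E\sum_{i<j}\operatorname{Var}(w_{ij}\mid\mathbf W)\ \ge\ \zeta\Big(\frac1m-\frac1{\bar N}\Big).$$

Such estimators therefore need of order $N^2$ pairs to reach accuracy $1/N$, whatever the inclusion probabilities.

### 2.2 Combinatorial parameters of a pairwise loss

For $a\in\{0,1\}$, an *$a$-matching of size $k$* consists of $x_1,\dots,x_k,y_1,\dots,y_k\in\mathcal Z$ such that

$$\ell(x_u,y_v)=a\iff u=v.$$

It is a copy of the identity matrix or of its complement. Let $s(\ell)$ be the supremum of the sizes of matchings of either kind. We call $\ell$ *order-like* if $s(\ell)<\infty$.

The *shatter function* $\pi_\ell(k)$ is the largest number of vectors $(\ell(x,y_1),\dots,\ell(x,y_k))$ obtained by fixing $y_1,\dots,y_k$ and varying $x$. The *VC dimension* is $V(\ell)=\sup\{k:\pi_\ell(k)=2^k\}$. A shattered set gives a matching, so $V(\ell)\le s(\ell)$. If $V=V(\ell)$ is finite, Sauer's lemma gives $\pi_\ell(k)\le 2^Vk^V$.

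The loss is *semialgebraic* if $\mathcal Z\subset\mathbb R^q$ for some $q$ and $\ell$ is a Boolean combination of finitely many polynomial inequalities in $(z,z')$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\ell$ and on the parameters held fixed in the statement.

## 3 Optimal sampling & $U$-statistics

### 3.1 Three kinds of pairwise losses

Below a linear budget all losses behave alike, and Monte Carlo sampling is rate-optimal.

**Proposition 1.** *For $1\le m\le cN$, we have $c/\sqrt m\le\mathcal E_\ell(N,m)\le1/\sqrt m$.*

Above a linear budget the losses separate.

**Theorem 1** (Trichotomy). *Let $N\ge C$ and $N\le m\le cN^2$.*

*(i) If $s=s(\ell)<\infty$ and $m\ge CN(\log N)^{4s+2}$, then*

$$\mathcal E_\ell(N,m)\le \frac{C(\log N)^{4s+2}}m.$$

*(ii) If $s(\ell)=\infty$, then*

$$\mathcal E_\ell(N,m)\ge \frac{c\sqrt N}{m}.$$

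*If $\ell$ is also semialgebraic, then $\mathcal E_\ell(N,m)\le C\sqrt N/m$. If $\pi_\ell(k)\le bk^d$ for all $k\ge1$, with fixed reals $b,d\ge1$, then*

$$\mathcal E_\ell(N,m)\le C\sqrt{\log N}\,\Big(\frac{\sqrt N}m+m^{-\frac12-\frac1{4d}}\Big). \tag{2}$$

*(iii) If $V(\ell)=\infty$, then $c/\sqrt m\le\mathcal E_\ell(N,m)\le 1/\sqrt m$.*

*All upper bounds are attained by unbiased estimators.*

Both terms of (2) are necessary.

**Theorem 2** (Intermediate losses). *For every real $d>1$ there is a loss with $\pi_\ell(k)=O(k^d)$ such that, for $N\ge C$ and $N\le m\le cN^2$,*

$$\mathcal E_\ell(N,m)\ge c\Big(\frac{\sqrt N}m+m^{-\frac12-\frac1{4d}}\Big).$$

The proofs are in the Appendix. Solving for accuracy $1/N$ gives the classification.

**Corollary 1** (Pair exponents). *Exactly one of the following holds, for all large $N$.*

1. *$s=s(\ell)<\infty$, and $cN\le m_\ell(N)\le CN(\log N)^{4s+2}$.*
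2. *$s(\ell)=\infty$ and $V=V(\ell)<\infty$, and $cN^{3/2}\le m_\ell(N)\le CN^{\max\{3/2,\ 4V/(2V+1)\}}\log N$.*
3. *$V(\ell)=\infty$, and $m_\ell(N)\ge cN^2$.*

*A semialgebraic loss is either order-like or satisfies $m_\ell(N)\asymp N^{3/2}$. The set of all pair exponents is $\{1\}\cup[3/2,2]$.*

For the last assertion, the loss of Theorem 2 has exponent $\max\{3/2,\,4d/(2d+1)\}$. These values fill $[3/2,2)$. The exponents $1$ and $2$ occur in the following examples.

| Loss | Class | $m_\ell(N)$ |
|---|---|---|
| Ranking error $\mathbb I\{(y-y')(t-t')<0\}$ with $K$ label values (AUC if $K=2$) | 1 | $N$, up to logarithms |
| The same with real labels (Kendall's discordance) | 2 | $N^{3/2}$ |
| Same-cluster indicator $\mathbb I\{y=y'\}$, $y\in\mathbb N$ | 2 | $N^{3/2}$ |
| False acceptance $\mathbb I\{\lVert t-t'\rVert<1,\ y\ne y'\}$, $t\in\mathbb R^q$, $y\in\mathbb N$ | 2 | $N^{3/2}$ |
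| $\mathbb I\{\langle t,t'\rangle>0\}$ in infinite dimension | 3 | $N^2$ |

In the first row, fixing the two labels leaves a matrix with nested rows. Such a block holds at most one diagonal entry of a matching, so $s(\ell)\le K^2$. In the second row, $x_u=(2u,2u+1)$ and $y_u=(2u+1,2u)$ form an infinite matching. In the next two rows, distinct identities provide one.

### 3.2 Learning the auxiliary information

All the upper bounds use two phases. The first spends $\lfloor m/2\rfloor$ evaluations to build a binary proxy $\widehat M$. The second draws $m'=\lceil m/2\rceil$ independent uniform pairs $e_1,\dots,e_{m'}$. For known weights $w_{ij}\in[-1,1]$, set

$$\widetilde U(w)=\frac1{\bar N}\sum_{i<j}w_{ij}\widehat M_{ij}+\frac1{m'}\sum_{t=1}^{m'}w_{e_t}(M_{e_t}-\widehat M_{e_t}). \tag{3}$$

This estimator is unbiased for $\bar N^{-1}\sum_{i<j}w_{ij}M_{ij}$. If the proxy is wrong on an expected fraction $\delta$ of the pairs, its variance is at most $2\delta/m$. The upper bounds in Theorem 1(i) and (ii) thus follow from the next result.

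**Proposition 2** (Proxies). *Let $m\le N^2$. With $m$ evaluations one can build a proxy whose expected fraction of errors, on every data set, is at most:*

*(a) $C(\log N)^{8s+3}/m$, if $s=s(\ell)<\infty$ and $m\ge CN(\log N)^{4s+2}$;*

*(b) $CN/m$, if $\ell$ is semialgebraic;*

*(c) $C(\log N)(N/m+m^{-1/(2d)})$, if $\pi_\ell(k)\le bk^d$ for all $k\ge1$.*

Procedures (a) and (c) are explicit and run in polynomial time. For (b), we bound only the number of evaluations.

**Remark** (Real-valued losses). Let $\ell$ take values in $[0,1]$ and be a monotone function of a semialgebraic function. Bounded hinge, logistic and contrastive losses of finite-dimensional embeddings are examples. The proof of (b) applies to all the level sets of $\ell$, with the threshold as one more variable. Both phases sample uniformly, so the same evaluations serve every threshold. Integrating (3) over $\ell=\int_0^1\mathbb I\{\ell>t\}\,dt$ and applying Minkowski's inequality again gives the error $C\sqrt N/m$.

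## 4 Pairwise learning based on optimally sampled pairs

Let $(W_i,Z_i)_{i\le N}$ be i.i.d. The features $W_i$ are observed and the $Z_i$ are hidden. Each pair label $\ell(Z_i,Z_j)$, such as the answer to "same person?", costs one evaluation. The learner selects a rule from a finite class $\mathcal G$ of symmetric functions $g:\mathcal W^2\to\{0,1\}$, with risk

$$R(g)=\mathbb P\{g(W,W')\ne\ell(Z,Z')\}.$$

Let $g^*$ minimize $R$ over $\mathcal G$, and put $q_g=\mathbb I\{g\ne\ell\}-\mathbb I\{g^*\ne\ell\}$. We use the variance condition of [9], taken relative to the best rule in the class.

**Assumption 1.** For a fixed $\alpha\in[0,1]$ and all $g\in\mathcal G$,

$$\operatorname{Var}\big(\mathbb E[q_g\mid W,Z]\big)\le\big(R(g)-R(g^*)\big)^\alpha.$$

Since $\mathbb I\{g\ne\ell\}=g+(1-2g)\ell$, the complete empirical risk $\widehat R(g)$ is a known quantity plus a weighted average of $M$. Estimate that average by (3), and let $\hat g$ minimize the resulting criterion $\widetilde R$.

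**Theorem 3** (Generalization). *Suppose that Assumption 1 holds and that $h=\log(2|\mathcal G|)\le N$. If the proxy has expected error fraction at most $\delta$, then*

$$\mathbb E R(\hat g)-R(g^*)\le C\left[\Big(\frac hN\Big)^{\frac1{2-\alpha}}+\sqrt{\frac{h\delta}m}+\frac hm\right].$$

The first term is the fast rate of learning from all pairs. For fixed $h$ and semialgebraic $\ell$, it is retained with $m\asymp N^{1/2+1/(2-\alpha)}$. A sampling error of order $m^{-1/2}$ calls for $m\asymp N^{2/(2-\alpha)}$.

These budgets are optimal even when observations are free. Fix $K\ge2$. Let $\mathfrak m_\ell(\varepsilon)$ be the least $m$ with the following property. For every class of at most $K$ rules, there are a sample size $N$ and a learner using $m$ pair labels whose expected excess risk is at most $\varepsilon$ under every law satisfying Assumption 1.

**Theorem 4** (Label complexity). *For all sufficiently small $\varepsilon$:*

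*(i) If $s(\ell)<\infty$, then $c\,\varepsilon^{-(2-\alpha)}\le\mathfrak m_\ell(\varepsilon)\le\varepsilon^{-(2-\alpha)}\log^C(1/\varepsilon)$.*

*(ii) If $s(\ell)=\infty$, then $\mathfrak m_\ell(\varepsilon)\ge c\,\varepsilon^{-(2-\alpha/2)}$. If $\ell$ is also semialgebraic, then $\mathfrak m_\ell(\varepsilon)\asymp\varepsilon^{-(2-\alpha/2)}$.*

*(iii) If $V(\ell)=\infty$, then $\mathfrak m_\ell(\varepsilon)\asymp\varepsilon^{-2}$.*

Order-like labels thus retain the whole gain from low noise. Same/different labels retain half of it in the exponent, and labels of infinite VC dimension retain none.

## 5 Conclusion & perspectives

Beyond a linear budget, the best achievable accuracy depends on the structure of the loss. Accuracy $1/N$ is available at near-linear cost exactly when matchings are bounded, and at subquadratic cost exactly when the VC dimension is finite.

The lower bounds concern access through evaluations, and they need not hold when the observations themselves can be read. We leave open a formula for the exponent of each intermediate loss, a classification of real-valued losses, and an efficient implementation of Proposition 2(b).

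## Organisation of the appendix

Appendix A proves the upper bounds and Appendix B proves the lower bounds.

## A Technical proofs: upper bounds

The upper bounds in Proposition 1 and Theorem 1(iii) come from uniform sampling of pairs.

### A.1 Proof of Proposition 2(a)

Put $\eta=1/(s(s+1))$. An *$a$-entry* is a position at which $M$ equals $a$.

**Lemma 1.** *In any submatrix of $M$ containing an $a$-entry, let $(i,j)$ and $(i',j')$ be independent uniform $a$-entries. Then $\mathbb P\{M_{ij'}=a\}\ge\eta$.*

*Proof.* Draw $s+1$ independent uniform $a$-entries $(i_u,j_u)$. They cannot form an $a$-matching, so $M_{i_uj_v}=a$ for some $u\ne v$. Take a union bound over the $s(s+1)$ ordered pairs. ∎

**The procedure.** Fix an integer $1\le\kappa\le N$ and set

$$T=\lceil4\eta^{-1}\log N\rceil,\qquad D=\lceil10\eta^{-2}\log N\rceil.$$

A call receives a depth and a rectangle $A\times B$, where $A$ and $B$ are disjoint subsets of $[N]$. Empty rectangles are ignored. The *perimeter* of the call is $p=|A|+|B|\le N$. Put $L=\kappa p$.

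1. At depth $D$, evaluate one entry, predict its value on the whole rectangle, and stop.
2. Evaluate $L$ independent uniform entries. If they all agree, predict their value on the whole rectangle and stop.
3. Toss a fair coin. On heads, the pivot is the column of the first sampled $1$-entry. On tails, it is the row of the first sampled $0$-entry. We describe a column pivot $j$; for a row pivot, transpose the remaining steps. Evaluate column $j$ on $A$, and let $A_a=\{i\in A:M_{ij}=a\}$.
4. For each $a\in\{0,1\}$, start with $F_a=\emptyset$ and repeat the following $T$ times, stopping if $A_a\times(B\setminus F_a)$ is empty. Evaluate $L$ independent uniform entries of that rectangle. If one equals $1-a$, take the row $i$ of the first such entry and evaluate it on $B$. Then add to $F_a$ the *group* $\{v\in B\setminus F_a:M_{iv}=1-a\}$, whose *witness* is $i$.
5. For each $a$, predict $a$ on $A_a\times(B\setminus F_a)$.
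6. For each $a$, make a *continuation* call on $A_a\times(F_a\setminus F_{1-a})$ at the next depth. For each group $G$ of $F_{1-a}$, make a *restart* call on $A_a\times(F_a\cap G)$ at depth $0$.

The rectangles in steps 5 and 6 partition $A\times B$.

To start, bisect $[N]$ recursively. This partitions the pairs into rectangles of total perimeter at most $N\lceil\log_2N\rceil$. Call the procedure on each of them at depth $0$. A *round* is a call at depth $0$ together with all its descendants through continuations.

**Total perimeter.** For a rectangle, let $\mu$ be the size of its largest $0$-matching plus the size of its largest $1$-matching. Every nonempty rectangle has $1\le\mu\le2s$, and $\mu$ is monotone under inclusion.

Each restart lowers $\mu$. Indeed, let $i\in A_{1-a}$ be the witness of $G$. Then $M_{ij}=1-a$, row $i$ equals $a$ on $G$, and column $j$ equals $a$ on $A_a$. Hence $(i,j)$ extends every $(1-a)$-matching of $A_a\times G$, including the empty one. There are therefore at most $2s$ generations of rounds.

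The two continuations of a call have disjoint row sets and disjoint column sets. A round that starts with perimeter $p$ thus has total perimeter at most $(D+1)p$. Its restarts have total perimeter at most $2T(D+1)p$. Summing over generations, the perimeters of all calls add up to at most $N\Lambda$ in every execution, where

$$\Lambda=\lceil\log_2N\rceil\,\big(2T(D+1)\big)^{2s}.$$

A call makes at most $L+p+2T(L+p)\le6T\kappa p$ evaluations. The total is at most $6T\kappa N\Lambda$.

**Errors in step 2.** Let $n_a$ be the number of $a$-entries of the rectangle. The expected number of errors is at most

$$\sum_an_a\exp\Big(-\frac{Ln_a}{|A||B|}\Big)\le\frac{2|A||B|}{eL}\le\frac p\kappa.$$

**Errors in step 5.** Fix $a$. During step 4, let $X$ be the current number of $(1-a)$-entries in $A_a\times(B\setminus F_a)$. It never increases. Put $X_0=|A||B|/L$.

When $X\ge X_0$, a repetition finds a $(1-a)$-entry with probability at least $1/2$. Given success, the first one found is uniform. By Lemma 1, its group removes an expected fraction at least $\eta$ of the $X$ entries. The expectation of $X\,\mathbb I\{X\ge X_0\}$ therefore contracts by a factor $1-\eta/2$ at each repetition. At the end,

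$$\mathbb EX\le X_0+\frac{|A||B|}{N^2}\le\frac p{4\kappa}+\frac p{4N}\le\frac p{2\kappa}.$$

Step 5 thus makes at most $p/\kappa$ errors in expectation.

**Errors in step 1.** Give each rectangle the potential $\Phi=n_0n_1$, which counts the couples formed by a $1$-entry and a $0$-entry. Step 1 makes at most $\Phi$ errors.

Consider a call that reaches step 3. For $a\in\{0,1\}$, let $i_a$ be the row of a uniform $a$-entry and $j_a$ the column of a uniform $a$-entry, with all four draws independent. By Lemma 1,

$$\mathbb P\{M_{i_1j_1}=1,\ M_{i_0j_0}=0\}\ge\eta^2.$$

On this event, $M_{i_0j_1}$ differs from one of these two entries. Hence

$$\mathbb P\{M_{i_1j_1}\ne M_{i_0j_1}\}+\mathbb P\{M_{i_0j_1}\ne M_{i_0j_0}\}\ge\eta^2.$$

The first term is the expected fraction of couples whose rows are separated by the column pivot. The second is the expected fraction whose columns are separated by the row pivot. A separated couple lies in no single continuation. The expected total potential of the continuations is therefore at most $(1-\eta^2/2)\Phi$.

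It follows that, in each round, the expected total potential at depth $D$ is at most $N^4(1-\eta^2/2)^D\le1/N\le1/\kappa$.

**Conclusion.** Summing these conditional expectations over all calls gives at most $3N\Lambda/\kappa$ errors in expectation. If $6TN\Lambda\le m\le N^2$, take $\kappa=\lfloor m/(6TN\Lambda)\rfloor$. The budget is respected, and the expected error fraction is at most $144\,T\Lambda^2/m$. Finally, $T=O(\log N)$ and $\Lambda=O((\log N)^{4s+1})$. ∎

### A.2 Proof of Proposition 2(b)

We use two published results.

- For $r\ge n$, any $r$ real polynomials of degree at most $D$ in $n$ variables have at most $(8eDr/n)^n$ sign vectors in $\{-1,0,1\}^r$ [21, 12].
- For a class of binary functions of VC dimension $v$, there is a predictor whose expected error after $m$ i.i.d. labelled examples is at most $2v/m$. This holds for every target in the class and every sampling distribution [15].

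View the possible matrices $M$ as a class of binary functions on the $\bar N$ pairs. Their values on $v$ given pairs are determined by the signs of $O(v)$ polynomials of bounded degree in the $Nq$ coordinates of the data. If $v\ge Nq$ pairs are shattered, then $2^v\le(Cv/(Nq))^{Nq}$, which forces $v\le C'N$. Apply the predictor to $m$ uniform pairs. ∎

### A.3 Proof of Proposition 2(c)

Let $k=\lfloor\min\{m/(4N),\ (m/(2b^2))^{1/(2d)}\}\rfloor$. If $k=0$, the claim is trivial.

Evaluate $k$ independent uniform columns in full. Let $r(i)$ be the first row that agrees with row $i$ on them. Next, draw independent uniform indices $I_1,\dots,I_k$ and evaluate rows $r(I_1),\dots,r(I_k)$ in full. Let $t(j)$ be the first column that agrees with column $j$ on them. Put $\widehat M_{ij}=M_{r(i),t(j)}$.

Each of $r$ and $t$ takes at most $bk^d$ values. The cost is therefore at most $2Nk+b^2k^{2d}\le m$.

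Let $\epsilon=3(\log N)/k$. Two rows that differ on more than an $\epsilon$ fraction of the columns agree on the sample with probability at most $N^{-3}$. With probability at least $1-1/N$, the matrices $(M_{ij})$ and $(M_{r(i),j})$ thus differ on at most an $\epsilon$ fraction of $[N]^2$. Given $r$, the same argument applies to the columns of $(M_{r(i),j})$.

The expected error fraction on $[N]^2$ is at most $2\epsilon+2/N$. Restricting to $i<j$ increases it by a factor at most $4$. ∎

### A.4 Proof of Theorem 3 and of the upper bounds in Theorem 4

Let $\Xi=\max_g|\widetilde R(g)-\widehat R(g)|$. Condition on the data and on the first phase. The sampled terms in (3) are then i.i.d. and bounded by $1$, with second moment at most the error fraction of the proxy. Bernstein's inequality, a union bound and Jensen's inequality give

$$\mathbb E\,\Xi\le C\big(\sqrt{h\delta/m}+h/m\big).$$

We use the following consequence of Arcones' inequality [2]. Consider a symmetric kernel bounded by $1$, whose conditional mean given one argument has variance $\sigma^2$. With probability at least $1-4e^{-u}$, its $U$-statistic is within $C(\sqrt{\sigma^2u/N}+u/N)$ of its mean.

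Apply this to every $q_g$, and note that $\widehat R(\hat g)-\widehat R(g^*)\le2\Xi$. With probability at least $1-2e^{-u}$, the excess risk $x=R(\hat g)-R(g^*)$ satisfies

$$x\le2\Xi+C\sqrt{\frac{x^\alpha(h+u)}N}+C\,\frac{h+u}N.$$

Hence $x\le C\big[\Xi+((h+u)/N)^{1/(2-\alpha)}+(h+u)/N\big]$. Integrating over $u$ proves Theorem 3.

For Theorem 4, take $N=\lceil C\varepsilon^{-(2-\alpha)}\rceil$. In case (i), use Proposition 2(a) with $m\asymp N(\log N)^{4s+2}$. In case (ii), use Proposition 2(b) with $m\asymp\sqrt N/\varepsilon$. In case (iii), use $\widehat M=0$ with $m\asymp\varepsilon^{-2}$. ∎

## B Technical proofs: lower bounds

### B.1 Reduction to testing

The *transcript* of a strategy consists of its random seed, its queries and their answers. We write TV for total variation distance.

**Lemma 2.** *Consider two priors on data sets and numbers $u_0,u_1$ with $|u_0-u_1|\ge g$. Suppose that $|\widehat U_N-u_a|\le g/4$ with probability at least $7/8$ under prior $a$. If the two transcript laws are within $1/2$ in TV for every strategy with budget $m$, then $\mathcal E_\ell(N,m)\ge g/12$.*

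*Proof.* The test that selects the $u_a$ closest to $\widetilde U$ errs with probability at least $1/4$ under one of the priors. Under that prior, $|\widetilde U-\widehat U_N|\ge g/4$ with probability at least $1/8$. ∎

By Chebyshev's inequality, the concentration hypothesis holds when the $u_a$ are the means of $\widehat U_N$ and its standard deviations are at most $g/16$.

We also use a standard bound. Suppose a procedure adaptively inspects at most $m$ of a family of independent Bernoulli variables, whose common parameter is $\theta$ or $\theta'$. The chain rule for relative entropy and Pinsker's inequality give

$$\mathrm{TV}\le|\theta-\theta'|\sqrt{\frac m{2\theta(1-\theta)}}. \tag{4}$$

Call a family $(x_u)$ *homogeneous* if $\ell(x_u,x_v)$ depends only on whether $u=v$. By Ramsey's theorem, every sufficiently large family has a homogeneous subfamily of any prescribed size. Part (b) below is a version of a known fact about hereditary graph classes; see [16].

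**Lemma 3.** *(a) If $s(\ell)=\infty$, then after possibly replacing $\ell$ by $1-\ell$, there are arbitrarily large $1$-matchings with $(x_u)$ and $(y_u)$ both homogeneous.*

*(b) If $V(\ell)=\infty$, every finite binary matrix $H$ can be written as $(\ell(x_u,y_v))$ with $(x_u)$ and $(y_v)$ both homogeneous. The values of $\ell$ within each family can be taken to be the same for all $H$ of a given size.*

*Proof.* For (a), apply Ramsey's theorem twice to the index set of a large matching.

For (b), we may assume that $H$ is $h\times h$. Let $H^*$ be a uniform random binary $n\times n$ matrix, and put $t=\lfloor n/(2h)\rfloor$. Fix $t$ disjoint ordered $h$-tuples of rows and $t$ such tuples of columns. The probability that none of the resulting $t^2$ blocks equals $H$ is $(1-2^{-h^2})^{t^2}$. There are at most $n^n$ choices of tuples. For large $n$, some $H^*$ therefore has a block equal to $H$ for every choice.

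Since $V(\ell)=\infty$, this $H^*$ has the form $(\ell(x_u,y_v))$. If $n$ is large enough, repeated use of Ramsey's theorem extracts $t$ disjoint homogeneous $h$-tuples on each side. One of the resulting blocks is $H$.

For the last assertion, apply this argument to one matrix that contains all matrices of the given size. ∎

Replacing $\ell$ by $1-\ell$ changes neither $\mathcal E_\ell$ nor $\mathfrak m_\ell$.

### B.2 The information in equality queries

The gap in Corollary 1 comes from the following lemma. Each equality query carries, on average, only $O(1/k)$ units of Fisher information, however the queries are chosen.

**Lemma 4.** *Let $k\ge4$. Let $\xi_1,\dots,\xi_n$ be independent, each equal to $*$ with probability $1-\theta$ and to each colour $u\in[k]$ with probability $\theta/k$. A procedure adaptively asks at most $m$ questions of the forms*

- *"is $\xi_i=u$?", with $u\in[k]$;*
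- *"is $\xi_i=\xi_j\ne *$?", with $i\ne j$.*

*For $\theta,\theta'\in[1/4,1/2]$, its transcript laws satisfy $\mathrm{TV}\le C|\theta-\theta'|\sqrt{m/k}$, where $C$ is universal.*

*Proof.* Fix the seed. Put $\lambda=\theta/(k(1-\theta))\le1/k$ and $J=\lfloor k/4\rfloor$. Let $\partial$ denote differentiation with respect to $\log\lambda$.

Give the procedure extra information. After a positive answer, reveal the colour involved. As soon as an unrevealed variable has appeared in $J$ questions, reveal its value. There are at most $2m/J$ revelations of this second kind.

*The posterior.* Given any extended transcript, the unrevealed variables have a law $\nu$ of the following form. There are lists $S_i\subset[k]$ and a graph $\Gamma$ of maximum degree at most $J$, all determined by the transcript. An assignment is allowed if $\xi_i\in S_i\cup\{*\}$ for all $i$ and no two neighbours share a colour in $[k]$. Its probability is proportional to $\lambda^{\#\{i:\xi_i\ne*\}}$. This family of laws is closed under conditioning on the value of a variable, and under conditioning on a variable avoiding a colour.

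We claim that every such law satisfies

$$\nu(\xi_i=u)\le\frac\lambda{1+\lambda}\quad(u\in S_i),\qquad |\partial\log\nu(\xi_i=u)|\le4\quad(u\in S_i\cup\{*\}). \tag{5}$$

We use induction on the number of variables. Let $\rho_u=\nu(\xi_i=u)/\nu(\xi_i=*)$, so that $\rho_*=1$. For $u\in S_i$, the ratio $\rho_u/\lambda$ is the probability, in the model with $i$ deleted, that no neighbour of $i$ has colour $u$. Ordering the neighbours gives

$$\rho_u=\lambda\prod_{j\sim i}(1-p_j).$$

Here $p_j$ is the probability that $\xi_j=u$ in the model with $i$ deleted and with $u$ removed from the lists of the earlier neighbours. Thus $\rho_u\le\lambda$, which proves the first inequality.

By induction, $|\partial\log(1-p_j)|\le4p_j/(1-p_j)\le4\lambda$. Hence $|\partial\log\rho_u|\le1+4J\lambda\le2$. The second inequality follows from $\nu(\xi_i=u)=\rho_u/\sum_v\rho_v$.

*Information per step.* Consider a question that involves an unrevealed variable; other questions carry no information. Let $\pi_u$ be the conditional probability of a positive answer with colour $u$. When it is nonzero, it is one marginal of the type in (5) or a product of two. Therefore $|\partial\pi_u|\le8\pi_u$ and $\pi:=\sum_u\pi_u\le\lambda$. The conditional Fisher information of the outcome is at most

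$$64\pi+\frac{64\pi^2}{1-\pi}\le\frac{128}k.$$

By (5), a revelation of the second kind has conditional Fisher information at most $16$.

The successive conditional scores are martingale differences. The Fisher information of the whole transcript therefore satisfies

$$I\le\frac{128m}k+\frac{32m}J\le\frac{384m}k.$$

By Cauchy–Schwarz, the derivative of the transcript law has $L^1$ norm at most $\sqrt I$. Integrate in $\log\lambda$, which is a Lipschitz function of $\theta$ on $[1/4,1/2]$. ∎

### B.3 Proof of the lower bounds in Proposition 1 and Theorem 1

**Proposition 1.** There are $z,z'$ such that $\ell$ is nonconstant on $\{z,z'\}^2$, since otherwise $\ell$ would be constant. Draw the data independently, equal to $z$ with probability $\theta$ and to $z'$ otherwise.

The mean of $\widehat U_N$ is a nonconstant polynomial in $\theta$, and its standard deviation is $O(N^{-1/2})$. Fix a closed interval in $(0,1)$ on which the derivative of this polynomial does not vanish. Choose two parameters in it at distance $c_1/\sqrt m$. A strategy involves at most $2m$ observations, so (4) gives $\mathrm{TV}\le1/2$ for small $c_1$. Lemma 2 applies when $m\le cN$. ∎

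**Theorem 1(ii).** Let $n=\lfloor N/4\rfloor$ and $k=\lceil K_0m/N\rceil$, where $K_0\ge4$ is a large constant. We have $k\le n$ when $m\le cN^2$ and $N\ge C$. Take a matching as in Lemma 3(a), indexed by $0,\dots,k+n$, and variables $\xi_i$ as in Lemma 4.

For $i\le n$, put $z_i=x_{\xi_i}$ if $\xi_i\ne*$, and $z_i=x_{k+i}$ otherwise. Add $r=\lceil2n/k\rceil$ copies of each of $y_1,\dots,y_k$, which fill at most $3n$ positions. Fill the remaining positions with $y_0$. By homogeneity, each evaluation is answered by at most one question of Lemma 4. Moreover,

$$\bar N\widehat U_N=\text{constant}+rS+\tau Q,$$

where $\tau\in\{-1,0,1\}$ is fixed, $S=\#\{i:\xi_i\ne*\}$ and $Q=\#\{i<j:\xi_i=\xi_j\ne*\}$.

The mean of $rS+\tau Q$ is $rn\theta+\tau\binom n2\theta^2/k$. Its derivative in $\theta$ is at least $n^2/k$. Also,

$$\operatorname{Var}(rS)\le\frac{9n^3}{k^2},\qquad\operatorname{Var}(Q)\le\frac{n^2}k+\frac{n^3}{k^2}\le\frac{2n^3}{k^2}.$$

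The standard deviation of $\widehat U_N$ is thus at most $C/(k\sqrt N)$.

Compare $\theta=1/4$ with $\theta'=1/4+c_1\sqrt{k/m}$. Since $k\le m$, a small universal $c_1$ ensures that $\theta'\le1/2$ and, by Lemma 4, that $\mathrm{TV}\le1/2$. The two means of $\widehat U_N$ differ by at least $g=c_2/\sqrt{km}$, with $c_2$ universal.

The ratio of $g$ to the standard deviations is at least a universal multiple of $\sqrt{kN/m}\ge\sqrt{K_0}$. For large $K_0$, Lemma 2 gives $\mathcal E_\ell(N,m)\ge g/12\ge c\sqrt N/m$. ∎

**Theorem 1(iii).** Let $H$ be a $\lfloor N/2\rfloor\times\lceil N/2\rceil$ matrix with independent Bernoulli$(\theta)$ entries. Take as data its realization from Lemma 3(b). Each evaluation reveals at most one entry of $H$, and $\bar N\widehat U_N$ is a constant plus the sum of these entries.

Compare $\theta=1/2$ with $\theta'=1/2+1/(4\sqrt m)$. By (4), $\mathrm{TV}\le1/2$. The means differ by at least $c/\sqrt m$, and the standard deviations are $O(1/N)$. Lemma 2 applies when $m\le cN^2$. ∎

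### B.4 Proof of Theorem 2

Put $j=\lfloor d\rfloor+1$, $B=\max\{e^2,\,6d/(j-d)\}$ and $b=j+B$. Let $\mathcal H$ be the set of finite binary matrices $H$ such that both $H$ and its transpose have at most $bk^d$ row patterns on any $k\ge1$ columns.

View each $H\in\mathcal H$ as a bipartite graph. Let $\ell$ be the adjacency relation of the disjoint union of these graphs. Since $k\mapsto k^d$ is superadditive, $\pi_\ell(k)\le1+bk^d$. Edges in distinct components form a matching, so $s(\ell)=\infty$. Theorem 1(ii) gives the term $\sqrt N/m$.

**Random matrices lie in $\mathcal H$.** Let $H$ be $n\times n$ with independent Bernoulli$(\theta)$ entries, where $\theta\le p:=n^{-1/d}$. We show that $\mathbb P\{H\notin\mathcal H\}\le2/n$ for large $n$.

If $k\ge n^{1/d}$, there are at most $n\le k^d$ row patterns. Suppose instead that $kp<1$. On $k$ given columns, at most $jk^d$ patterns have fewer than $j$ ones. A given row has at least $j$ ones there with probability at most $(kp)^j$. Since $n(kp)^d=k^d$, the probability that some $k$ columns have at least $Bk^d$ such rows is at most

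$$n^k\Big(\frac{e\,(kp)^{j-d}}B\Big)^{Bk^d}.$$

For $k\le n^{1/(2d)}$, this is at most $n^{k-3k^d}\le n^{-2}$. For larger $k$, it is at most $\exp(k\log n-k^d)$, which is at most $n^{-2}$ for large $n$ because $d>1$. Sum over $k$ and repeat for the transpose.

**The two priors.** Take $n=\lceil K_0\sqrt m\rceil$, with $K_0$ a large constant. Then $n\le N/2$ when $m\le cN^2$ and $N\ge C$. The data consist of $r=\lfloor N/(2n)\rfloor$ copies of each vertex of $H$, completed by copies of an isolated vertex. Each evaluation reveals at most one entry of $H$. The statistic $\widehat U_N$ is the mean entry of $H$ times the factor $r^2n^2/\bar N\ge1/8$.

Compare $\theta=p/2$ with $\theta'=p/2+c_1\sqrt{p/m}$. For large $N$, we have $\theta'\le p$. For small $c_1$, (4) gives $\mathrm{TV}\le1/4$. The mean entry has standard deviation at most $\sqrt p/n$, which is at most $(\theta'-\theta)/16$ for large $K_0$.

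Conditioning on $H\in\mathcal H$ changes each law by at most $2/n$ in TV. Lemma 2 therefore applies to the conditioned priors and gives

$$\mathcal E_\ell(N,m)\ge c\sqrt{p/m}\ge c'\,m^{-1/2-1/(4d)}.\qquad∎$$

### B.5 Proof of the lower bounds in Theorem 4

Let $W$ be uniform on $\{1,2\}\times\{+,-\}$, and call its coordinates the *side* and the *sign*. Let $g_1$ indicate different sides and equal signs. Let $g_0$ indicate different sides and different signs. Take $\mathcal G=\{g_0,g_1\}$, and fix a learner together with its sample size $N$.

Write $P_{t,\pm}$ for the conditional laws of $Z$ given $W$, and put $\nu_t=P_{t,+}-P_{t,-}$. The difference of the two losses is $q=(g_1-g_0)(1-2\ell)$. Direct computation gives

$$\mathbb Eq=-\frac14\iint\ell\,d\nu_1\,d\nu_2,\qquad \big|\mathbb E[q\mid W=(t,\pm),Z=z]\big|=\frac12\Big|\int\ell(z,\cdot)\,d\nu_{3-t}\Big|. \tag{6}$$

Let $\Delta=5\varepsilon$. In each case we construct two laws, or mixtures of laws, that satisfy Assumption 1. Under one of them $\mathbb Eq\ge\Delta$, and under the other $\mathbb Eq\le-\Delta$. If the learner's two observation laws were within $1/2$ in TV, its expected excess risk would be at least $\Delta/4>\varepsilon$ under some admissible law. A successful learner must therefore have $\mathrm{TV}>1/2$.

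**Case (i).** Take $z,z'$ as in the proof of Proposition 1. Then $\omega=|\ell(z,z)-2\ell(z,z')+\ell(z',z')|$ belongs to $\{1,2\}$. Put

$$\tau=\min\{1/2,\,2\Delta^{\alpha/2}\},\qquad\rho=\frac{4\Delta}{\omega\tau}.$$

For small $\Delta$, we have $\rho\le\min\{\tau,1/4\}$. Let all four conditional laws be supported on $\{z,z'\}$. Give $z$ mass $1/2$ under $P_{1,-}$ and $P_{2,-}$, mass $1/2+\tau$ under $P_{2,+}$, and mass $1/2\pm\rho$ under $P_{1,+}$.

By (6), $|\mathbb Eq|=\Delta$, with opposite signs in the two cases. The variance in Assumption 1 is at most $\tau^2/4\le\Delta^\alpha$. By (4), a successful learner needs $m\ge c/\rho^2\ge c'\Delta^{\alpha-2}$.

**Case (ii).** Put $k=\lceil\Delta^{-\alpha/2}\rceil+3$ and $\rho=4k\Delta$. For small $\Delta$, we have $\rho\le1/8$. Take a matching as in Lemma 3(a), indexed by $0,\dots,k+16N^2$. Call the $x_u$ with $u>k$ the *pool*.

Let $Q_\theta$ be uniform on $x_1,\dots,x_k$ with probability $\theta$, and uniform on the pool otherwise. Set

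$$P_{1,-}=Q_{3/8},\qquad P_{1,+}=Q_{3/8\pm\rho},\qquad P_{2,+}=\mathrm{Unif}\{y_1,\dots,y_k\},\qquad P_{2,-}=\delta_{y_0}.$$

By (6), $\mathbb Eq=\mp\Delta$. The variance in Assumption 1 is at most $1/(4k^2)\le\Delta^\alpha$.

Reveal every $Z_i$ outside the cell $(1,+)$; their joint law is the same in both cases. With probability at least $15/16$, no pool element is drawn twice. On that event, the evaluations agree with their simulation by the questions of Lemma 4. Hence

$$\mathrm{TV}\le\tfrac18+C\rho\sqrt{m/k}=\tfrac18+4C\Delta\sqrt{km}.$$

A successful learner needs $m\ge c/(k\Delta^2)\ge c'\Delta^{\alpha/2-2}$.

**Case (iii).** Put $\rho=8\Delta$, and assume $\rho\le1/8$. Split the rows and the columns of a $2n\times2n$ matrix $H$ into halves labelled $+$ and $-$. Draw its entries independently, with parameter $1/2\pm\rho$ in the block $(+,+)$ and $1/2$ elsewhere. Realize $H$ by Lemma 3(b). Let $P_{1,\pm}$ and $P_{2,\pm}$ be uniform on the corresponding halves of the rows and of the columns.

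Condition on every half-row mean and every half-column mean being within $\rho/8$ of its expectation. This event has probability tending to $1$ as $n\to\infty$. On it, (6) shows that $\mathbb Eq$ has the required sign and that $|\mathbb Eq|\ge\rho/8=\Delta$. The variance in Assumption 1 is at most $\rho^2\le\Delta\le|\mathbb Eq|^\alpha$.

Even if the row or column index of every observation is revealed, an evaluation discloses at most one entry of $H$. By (4), $\mathrm{TV}\le C\rho\sqrt m+o(1)$. Letting $n\to\infty$ shows that a successful learner needs $m\ge c\Delta^{-2}$. ∎
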